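# Robust Unit Commitment with Deliverable Reserves: Exact Single-Bus Load Following without Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage unit commitment models deploy reserves as if the whole net load trajectory were known, whereas the operator observes it one period at a time. We show that on a single bus this makes no difference to feasibility, provided that the up and down reserves of each unit total at most the sum of its ramp limits. For any such schedule, one explicit forecast-free rule serves every trajectory that can be served with perfect foresight. On all other trajectories it interrupts the least possible power. For box uncertainty with $I$ units and $T$ periods, we compute the exact safe dispatch sets, and decide security against the day-long loss of any one unit, in $O(I^2T^2)$ operations. We also reformulate the associated moment problem exactly, without sampling. If a unit fails unannounced, the rule interrupts at most that unit's scheduled reserve more than a clairvoyant operator. The reserve condition is sharp: relaxing it by any factor greater than one destroys the equivalence and makes the security test strongly coNP-complete. The positive results concern reliability only, and we prove that the worst-case expected deployment cost remains NP-hard to evaluate.

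**Key words:** Unit commitment problem; ramp constraints; non-anticipativity; $n-1$ security; distributionally robust optimization

## 1 Introduction

Scheduled reserves protect a power system against wind uncertainty only if they can be deployed within the ramp limits of the generating units. These limits link consecutive periods, so the way in which the current load is shared among the units determines which loads can be met later.

Gourtani et al. [7] study a single-bus unit commitment (UC for short) problem in which energy and reserves are scheduled in the first stage and deployed, subject to ramping, in the second. They impose an $n-1$ capacity condition, describe the wind by its mean or by a mixture of distributions, and approximate the resulting problems by sampling. Their model raises two questions about whether a schedule is in fact secure.

The first concerns information. As in the robust model of Bertsimas et al. [2], the second stage sees the entire trajectory. Lorca et al. [12] show that a solution of a two-stage model can be infeasible in real time. The second concerns computation. A box of net loads has $2^T$ vertices, and a sample of trajectories does not certify that all of them can be served.

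We answer both questions by using a feature of the model in [7] that is absent from [2]: each unit is confined to a *reserve band* chosen in the first stage. We require only that

$$r^{up}_{it}+r^{dw}_{it}\le RU_i+RD_i\qquad\text{for all units } i \text{ and periods } t, \tag{1.1}$$

where $RU_i$ and $RD_i$ are the ramp limits. This holds whenever no unit is awarded more reserve than it can ramp in one period. The bands may move and change width over time, so the ramp constraints can still bind over the whole horizon.

Table 1 lists the closest results on operation without foresight.

Table 1: Results on non-anticipative operation

| Reference | Setting | Result |
|---|---|---|
| [12] | network | feasibility within affine policies |
| [11] | network | sufficient conditions, exact under further assumptions |
| [17] | single bus or network | exact safe sets for two units, subsets in general |
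| [10] | homothetic or static resources | no loss against foresight |
| [4, 5] | stores that only discharge | no loss against foresight |
| [16] | constant output limits, upward scarcity | no loss against foresight |
| Current paper | single bus, moving bands with (1.1), both directions | no loss against load foresight, exact safe sets |

The comparison can be made under three headings.

- *The value of foresight.* Evans et al. [5] and Cruise and Zachary [4] give optimal greedy rules for discharging stores. Zhang et al. [16] obtain a related rule for generators, which ranks them by remaining ramp-up duration. Such rules generally cease to be optimal with recharging [15] or with availability windows [1]. Li et al. [10] identify dynamics and diversity as the sources of the loss. A comparison of capacity with twice the rate limit, similar to (1.1), appears in their analysis of batteries with constant limits.

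  Here the units are both dynamic and diverse. Like the storage results, our argument is of majorization type. The new ingredient is that, under (1.1), the thresholds generated by all future patterns of up and down ramps form a single short chain.

- *The description of safe states.* Zhao et al. [17] introduce the set of dispatch states from which every admissible future can be served, and note that it can be difficult to compute. Policy restrictions [11, 12] provide tractable substitutes.

  Here this set is described exactly by $O(IT)$ convex inequalities, for any number of units.

- *The certification of a schedule.* The trajectories that a fleet can follow with foresight are described by exponentially many cut inequalities; see Mukhi et al. [13] for the equivalent storage model.

  Here containment of a box in this set reduces to a longest path problem of polynomial size.

The main contributions, all for a single bus, are as follows.

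- Under (1.1), one non-anticipative rule matches perfect foresight in feasibility and in interrupted power on every trajectory (Theorem 3.1). Two-stage and multistage robust feasibility therefore coincide for every uncertainty set. For an unannounced outage we give an asymptotically tight bound on the loss (Theorem 3.2).
- Under (1.1) and box uncertainty, we obtain exact safe sets and a polynomial security test (Theorem 4.1). We also give an exact finite form of the moment model for interrupted power (Theorem 4.2).
- The equivalence fails, and the test becomes coNP-complete, when (1.1) is relaxed by any factor above one (Proposition 5.1 and Theorem 5.1). The cost objective of the moment model in [7] is NP-hard to evaluate even under (1.1) (Theorem 5.2).

Section 2 sets out the model and Section 3 develops the dispatch rule. Section 4 treats the security test and the moment model. Section 5 establishes the limits of these results, and Section 6 concludes.

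## 2 Unit commitment with scheduled reserves

### 2.1 Reserve bands and ramp constraints

Let $\mathcal I=\{1,\dots,I\}$ be the set of units and $t=1,\dots,T$ the periods. Following [7], a *schedule* $x=(\mathbf u,\mathbf q,\mathbf r)$ consists of on/off decisions $u_{it}$, energy $q_{it}$ and reserves $r^{up}_{it},r^{dw}_{it}\ge0$. Energy and reserves vanish when $u_{it}=0$. Starting from a given $y_{i0}$, the actual output of unit $i$ must satisfy

$$q_{it}-r^{dw}_{it}\le y_{it}\le q_{it}+r^{up}_{it},\qquad -D_{it}\le y_{it}-y_{i,t-1}\le U_{it},\qquad\forall t. \tag{2.1}$$

With start-up and shut-down limits $SU_i$ and $SD_i$,

$$U_{it}=RU_iu_{i,t-1}+SU_i(1-u_{i,t-1}),\qquad D_{it}=RD_iu_{it}+SD_i(1-u_{it}).$$

Let $Y_i$ be the set of solutions of (2.1), which we assume nonempty throughout. A *dispatch* is an element of $Y_1\times\dots\times Y_I$.

The set $Y_i$ is compact and closed under componentwise minima and maxima. It therefore has a least element $(\ell_{it})_t$ and a greatest element $(h_{it})_t$. Both are found in $O(T)$ operations by propagating the bounds forwards and then backwards. Put $\ell_{i0}=h_{i0}=y_{i0}$, and call $w_{it}=h_{it}-\ell_{it}$ the *width*.

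We write $y_t,\ell_t,h_t,U_t,D_t$ for vectors indexed by the units. Inequalities, minima and maxima of vectors are componentwise, and $(z)_+=\max\{z,0\}$.

A schedule is called *deliverable* if

$$\max\{w_{i,t-1},w_{it}\}\le U_{it}+D_{it},\qquad\forall i,t. \tag{2.2}$$

**Proposition 2.1** *Every schedule satisfying (1.1) is deliverable.*

**Proof:** Since $\ell$ and $h$ obey the ramp limits, $|w_{it}-w_{i,t-1}|\le U_{it}+D_{it}$. This gives (2.2) if one of the two widths is zero. Otherwise $t\ge2$ and the unit is on in both periods. Then $U_{it}+D_{it}=RU_i+RD_i$, and (1.1) bounds both widths. $\square$

### 2.2 Imbalance and non-anticipativity

For a net load trajectory $\xi\in\mathbb R^T$, the imbalance of a dispatch is $e_t=\xi_t-\mathbf 1^\top y_t$, with $e_0=0$. Load shedding is $S_t=(e_t)_+$ and wind spillage is $W_t=(-e_t)_+$. The dispatch *serves* $\xi$ if $e=0$.

We measure a failure to serve by the *interrupted power*

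$$G(y,\xi)=\sum_{t=1}^T\big[(S_t-S_{t-1})_++(W_t-W_{t-1})_+\big],$$

which counts each megawatt of load or wind when it is disconnected. It vanishes exactly when $\xi$ is served. Let

$$A_t=\sum_{k=1}^t(e_k-e_{k-1})_+,\qquad B_t=\sum_{k=1}^t(e_{k-1}-e_k)_+ .$$

Then $A_t-B_t=e_t$, and

$$G(y,\xi)=\max\{A_T,B_T\}. \tag{2.3}$$

To see this, append $e_{T+1}=0$. The total rise of $e$ is then $A_T+(B_T-A_T)_+$. It also equals the total rise of $S$ plus the total fall of $W$, and $W$ falls as much as it rises.

The two-stage, or perfect foresight, value is $G^*(x,\xi)=\min_yG(y,\xi)$. A policy assigning a dispatch to each $\xi$ is *non-anticipative* if $y_t$ depends only on $\xi_1,\dots,\xi_t$.

## 3 Dispatch without foresight

### 3.1 The threshold chain

For $t\ge1$ and $\theta\in[\ell_t,h_t]$, define

$$\theta^{\downarrow}=\max\{\theta-U_t,\ \ell_{t-1}\},\qquad\theta^{\uparrow}=\min\{\theta+D_t,\ h_{t-1}\}.$$

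These are the lowest and highest outputs in period $t-1$ from which $\theta$ can be reached. Since $h_t-U_t\le h_{t-1}$ and $\ell_t+D_t\ge\ell_{t-1}$, they are the projections of $\theta-U_t$ and $\theta+D_t$ onto the box $[\ell_{t-1},h_{t-1}]$.

Define the *threshold sets* backwards by

$$\Theta_T=\{\ell_T,h_T\},\qquad\Theta_{t-1}=\{\ell_{t-1},h_{t-1}\}\cup\{\theta^\downarrow,\theta^\uparrow:\theta\in\Theta_t\}. \tag{3.1}$$

They depend only on the schedule. The recursion appears to double their size at each step, but deliverability prevents this.

**Lemma 3.1** *For a deliverable schedule, each $\Theta_t$ is totally ordered by the componentwise order and has at most $2I(T-t+1)$ elements. All these sets can be computed in $O(I^2T^2)$ operations.*

**Proof:** Suppose that $\Theta_t$ consists of $\theta^1\le\dots\le\theta^m$. By (2.2),

$$\theta^m-U_t\le h_t-U_t\le\ell_t+D_t\le\theta^1+D_t .$$

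Projection onto a box preserves order. Hence

$$\ell_{t-1}\le\theta^{1\downarrow}\le\dots\le\theta^{m\downarrow}\le\theta^{1\uparrow}\le\dots\le\theta^{m\uparrow}\le h_{t-1}, \tag{3.2}$$

and the first claim follows by induction.

Let $m_{it}$ be the number of values taken by coordinate $i$ on $\Theta_t$. Each such value $z$ has at most one image strictly between $\ell_{i,t-1}$ and $h_{i,t-1}$. Otherwise the two images would be $z-U_{it}$ and $z+D_{it}$, giving $U_{it}+D_{it}<w_{i,t-1}$. Thus $m_{i,t-1}\le m_{it}+2$, and so $m_{it}\le2(T-t+1)$.

Each step along the chain raises some coordinate. Therefore

$$|\Theta_t|\le1+\sum_i(m_{it}-1)\le2I(T-t+1).$$

Finally, $\Theta_{t-1}$ is obtained in $O(I^2T)$ operations by deleting consecutive repetitions from (3.2). $\square$

Let $\Gamma_t$ be the polygonal curve that joins the elements of $\Theta_t$ in increasing order. It runs from $\ell_t$ to $h_t$, and each of its points is comparable with every element of $\Theta_t$.

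### 3.2 The chain rule and its optimality

Given $y_{t-1}\in[\ell_{t-1},h_{t-1}]$, the admissible outputs in period $t$ form the box with corners

$$\underline y_t=\max\{\ell_t,\ y_{t-1}-D_t\},\qquad\overline y_t=\min\{h_t,\ y_{t-1}+U_t\}.$$

The box is nonempty because $\ell$ and $h$ obey the ramp limits. As $\gamma$ runs along $\Gamma_t$, its projection

$$y(\gamma)=\min\{\overline y_t,\max\{\underline y_t,\gamma\}\}$$

increases continuously from $\underline y_t$ to $\overline y_t$.

**Chain rule.** On observing $\xi_t$, set $y_t=y(\gamma)$, where $\gamma$ is chosen as follows.

1. If $\xi_t-e_{t-1}>\mathbf 1^\top\overline y_t$, take $\gamma=h_t$.
2. If $\xi_t-e_{t-1}<\mathbf 1^\top\underline y_t$, take $\gamma=\ell_t$.
3. Otherwise take $\gamma\in\Gamma_t$ with $\mathbf 1^\top y(\gamma)=\xi_t-e_{t-1}$.

The imbalance rises in case 1, falls in case 2 and is unchanged in case 3. The rule is non-anticipative and uses no forecast, support or distribution.

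To analyze it, we attach to any dispatch the *potentials*

$$\Phi_t(\theta)=A_t+\sum_i(y_{it}-\theta_i)_+,\qquad\Psi_t(\theta)=B_t+\sum_i(\theta_i-y_{it})_+ .$$

The next lemma allows an arbitrary previous state, so that it also applies after a restart or an outage.

**Lemma 3.2** *Let the schedule be deliverable. Let $y_{t-1}\in[\ell_{t-1},h_{t-1}]$, $A_{t-1}$ and $B_{t-1}$ be arbitrary, and put $e_{t-1}=A_{t-1}-B_{t-1}$. Then, for every $y_t\in[\underline y_t,\overline y_t]$ and $\theta\in\Theta_t$,*

$$\begin{aligned}
\Phi_t(\theta)&\ge\max\{\Phi_{t-1}(\theta^\uparrow),\ \Psi_{t-1}(\theta^\downarrow)+(\xi_t-\mathbf 1^\top\theta)\},\\
\Psi_t(\theta)&\ge\max\{\Psi_{t-1}(\theta^\downarrow),\ \Phi_{t-1}(\theta^\uparrow)-(\xi_t-\mathbf 1^\top\theta)\}.
\end{aligned}\tag{3.3}$$

*Under the chain rule, both relations hold with equality for every $\theta\in\Theta_t$.*

**Proof:** We proceed in two steps.

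*Step 1.* Since $A_t-B_t=\xi_t-\mathbf 1^\top y_t$,

$$\Phi_t(\theta)-\Psi_t(\theta)=\xi_t-\mathbf 1^\top\theta. \tag{3.4}$$

Using $\ell_t\le\theta\le h_t$ and $\ell_{t-1}\le y_{t-1}\le h_{t-1}$, we have

$$(y_{it}-\theta_i)_+\ge(\underline y_{it}-\theta_i)_+=(y_{i,t-1}-D_{it}-\theta_i)_+=(y_{i,t-1}-\theta^\uparrow_i)_+, \tag{3.5}$$

$$(\theta_i-y_{it})_+\ge(\theta_i-\overline y_{it})_+=(\theta_i-U_{it}-y_{i,t-1})_+=(\theta_i^\downarrow-y_{i,t-1})_+. \tag{3.6}$$

As $A$ and $B$ are nondecreasing, it follows that

$$\Phi_t(\theta)\ge\Phi_{t-1}(\theta^\uparrow),\qquad\Psi_t(\theta)\ge\Psi_{t-1}(\theta^\downarrow). \tag{3.7}$$

Together with (3.4), this proves (3.3). Moreover, equality in either part of (3.7) gives equality in both parts of (3.3).

*Step 2.* Under the chain rule, at least one of the following holds:

(a) $\gamma\le\theta$ and $A_t=A_{t-1}$;

(b) $\gamma\ge\theta$ and $B_t=B_{t-1}$.

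Indeed, case 1 gives (b) and case 2 gives (a). In case 3 neither $A$ nor $B$ changes, and $\gamma$ is comparable with $\theta$ by Lemma 3.1.

Under (a), $\underline y_t\le y_t\le\max\{\underline y_t,\theta\}$. Thus (3.5) is an equality for every $i$, and so is the first part of (3.7). Under (b), $\min\{\overline y_t,\theta\}\le y_t\le\overline y_t$. Thus (3.6) and the second part of (3.7) are equalities. $\square$

We can now state the main result.

**Theorem 3.1** *Let the schedule $x$ be deliverable and let $\xi\in\mathbb R^T$ be arbitrary. Let $y$ be produced by the chain rule, and let $y'$ be any dispatch, possibly chosen with knowledge of $\xi$. Then $A_t\le A'_t$ and $B_t\le B'_t$ for all $t$, and hence*

$$G(y,\xi)=G^*(x,\xi).$$

*In particular, the chain rule serves every trajectory that can be served with perfect foresight.*

**Proof:** We have $\Theta_0=\{y_0\}$, and the potentials of both dispatches vanish there. The right-hand sides of (3.3) are nondecreasing in the potentials. Lemma 3.2 and induction therefore give

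$$\Phi_t\le\Phi'_t,\qquad\Psi_t\le\Psi'_t\qquad\text{on }\Theta_t. \tag{3.8}$$

Every dispatch has $\Phi_t(h_t)=A_t$ and $\Psi_t(\ell_t)=B_t$. The conclusion follows from (2.3). $\square$

Since one policy is optimal on every trajectory, the following is immediate.

**Corollary 3.1** *Let the schedule be deliverable.*

*(i) For any $\Xi\subseteq\mathbb R^T$, each $\xi\in\Xi$ can be served with foresight if and only if one non-anticipative policy serves all of $\Xi$.*

*(ii) For any set of distributions of $\xi$, the least worst-case probability of an imbalance is the same with and without foresight. So is the least worst-case expected interrupted power.*

**Example 3.1** Affine policies do not have this property. Take $T=2$, ramp limits equal to one and $y_0=(0,1)$. Unit 1 has the bands $[0,1]$ and $[1,2]$, and unit 2 has the bands $[1,2]$ and $[0,1]$. Then $\Theta_1=\{(0,1),(1,1),(1,2)\}$, so the rule loads unit 1 first.

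The trajectories $(1,1)$, $(3,3)$, $(1,2)$ and $(3,2)$ can all be served. They force the second-period output of unit 1 to be $1,2,1,1$, respectively. The first two trajectories have the same sum as the last two, so no affine policy serves all four, even with foresight.

**Remark 3.1** Interrupted power cannot be replaced by the energy $\sum_t|e_t|$ in Theorem 3.1, whatever policy is used. Take one unit with $y_0=0$, ramp limits equal to one and bands $[0,1],[1,2],[2,3]$. A non-anticipative policy that serves $(0,1,2)$ has energy imbalance 2 on $(0,2,3)$, where foresight achieves 1.

### 3.3 Unannounced outages

An *outage* $(j,\tau)$ removes $y_{jt}$ from the power balance for all $t\ge\tau$, and leaves the set of dispatches unchanged. The operator learns of it in period $\tau$ and then applies the chain rule to the remaining units. The maps $\downarrow$ and $\uparrow$ act coordinatewise, so the new threshold sets are obtained by deleting coordinate $j$.

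**Theorem 3.2** *Let the schedule be deliverable. For every $\xi$ and every outage $(j,\tau)$, the interrupted power under the chain rule exceeds that of any dispatch by at most $w_{j,\tau-1}$. For each $I\ge2$, no non-anticipative policy can guarantee, for all such schedules, a multiple of $w_{j,\tau-1}$ smaller than $1-1/I$.*

**Proof:** A tilde indicates that unit $j$ is omitted from a potential. The omitted term lies in $[0,w_{j,\tau-1}]$ in period $\tau-1$. By (3.8), on $\Theta_{\tau-1}$,

$$\tilde\Phi_{\tau-1}\le\Phi_{\tau-1}\le\Phi'_{\tau-1}\le\tilde\Phi'_{\tau-1}+w_{j,\tau-1},$$

and the same holds for $\Psi$. Lemma 3.2, applied to the remaining units, carries this additive bound forward to period $T$. The first claim follows from (2.3).

For the second, take $I$ units with zero initial output, ramp limits equal to one and bands $[0,1]$ and $[1,2]$. Let $\xi=(I-1,2I-2)$ and $\tau=2$. An operator who knows $j$ serves $\xi$ by running every other unit at $(1,2)$.

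Against a non-anticipative policy, let the unit with the largest first-period output fail. Then $y_{j1}\ge(I-1-e_1)/I$, and the ramp limits give $e_2-e_1\ge y_{j1}$. Hence

$$A_2\ge(e_1)_++\frac{I-1-e_1}{I}\ge1-\frac1I,$$

while $w_{j1}=1$. $\square$

## 4 Security test and moment model

From now on, $\Xi=\prod_t[\underline\xi_t,\overline\xi_t]$ is a box. Let $G_j^*(x,\xi)$ be the least interrupted power when unit $j$ is absent for the whole horizon, with $j=0$ denoting the intact system. A schedule is *$n-1$ secure* if $G^*_j(x,\xi)=0$ for all $\xi\in\Xi$ and $j=0,\dots,I$. Unlike the capacity condition in [7], this requires the remaining units to follow the net load within their ramp limits.

### 4.1 Exact safe sets

We read (3.3) as a layered network. Layer $t$ has the nodes $(t,\theta,\Phi)$ and $(t,\theta,\Psi)$ for $\theta\in\Theta_t$. For $t\ge1$, each $\theta\in\Theta_t$ contributes the four arcs in Table 2.

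Table 2: Arcs associated with $\theta\in\Theta_t$

| Tail | Head | Sign $\varepsilon$ |
|---|---|---|
| $(t-1,\theta^\uparrow,\Phi)$ | $(t,\theta,\Phi)$ | $0$ |
| $(t-1,\theta^\downarrow,\Psi)$ | $(t,\theta,\Phi)$ | $+1$ |
| $(t-1,\theta^\downarrow,\Psi)$ | $(t,\theta,\Psi)$ | $0$ |
| $(t-1,\theta^\uparrow,\Phi)$ | $(t,\theta,\Psi)$ | $-1$ |

The sources are the two nodes of layer 0. The sinks are $(T,h_T,\Phi)$ and $(T,\ell_T,\Psi)$. The *$j$-length* of an arc is $\varepsilon(\xi_t-\sum_{i\ne j}\theta_i)$.

For a deliverable schedule, the network has $O(IT^2)$ arcs. Lemma 3.2 and Theorem 3.1, applied without unit $j$, give

$$G^*_j(x,\xi)=\text{the greatest $j$-length of a source–sink path}. \tag{4.1}$$

The *worst $j$-length* of an arc is the maximum of its $j$-length over $\xi_t\in[\underline\xi_t,\overline\xi_t]$. Using these lengths, let $L_j(v)$ be the length of a longest path from node $v$ to a sink, with $L_j(v)=-\infty$ if there is none. Let $F(v)$ be the length of a longest path from a source to $v$ under the worst $0$-lengths.

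Following [17], call $y\in[\ell_t,h_t]$ *safe in period $t$* if some non-anticipative policy for the intact system, started from $y_t=y$, serves every continuation $(\xi_{t+1},\dots,\xi_T)$ allowed by $\Xi$.

**Theorem 4.1** *Let the schedule be deliverable and $\Xi$ a box. All the numbers $F(v)$ and $L_j(v)$ can be computed in $O(I^2T^2)$ operations, and the following hold.*

*(i) A state $y\in[\ell_t,h_t]$ is safe in period $t$ if and only if, for all $\theta\in\Theta_t$,*

$$\sum_i(y_i-\theta_i)_+\le-L_0(t,\theta,\Phi),\qquad\sum_i(\theta_i-y_i)_+\le-L_0(t,\theta,\Psi). \tag{4.2}$$

*(ii) The schedule is $n-1$ secure if and only if $L_j(v)\le0$ for both sources $v$ and all $j$.*

*(iii) If $F(v)+L_j(v)\le0$ for all $j$ and all $v$ in layers $0,\dots,T-1$, then the chain rule serves every $\xi\in\Xi$ under any single unannounced outage. If $F(v)+L_j(v)>w_{j,\tau-1}$ for some $v$ in layer $\tau-1$, then some $\xi\in\Xi$ cannot be served under the outage $(j,\tau)$, even with foresight.*

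**Proof:** The network and the sums $\mathbf 1^\top\theta$ take $O(I^2T^2)$ operations by Lemma 3.1. Each of the $I+2$ longest path computations then takes $O(IT^2)$. A path involves each $\xi_t$ at most once. Its maximum length over $\Xi$ is therefore the sum of the worst lengths of its arcs.

(i) Restart in period $t$ from $y$, with $A_t=B_t=0$. For each node in layer $t$, add its potential to the length of a longest path from it to a sink. By Lemma 3.2, $\max\{A_T,B_T\}$ is at least the largest of these sums, with equality under the chain rule. A continuation is served exactly when $\max\{A_T,B_T\}\le0$. Maximizing over the continuations gives (4.2).

(ii) Maximize (4.1) over $\Xi$.

(iii) Before the outage, the potential of the chain rule at $v$ is at most $F(v)$. Omitting unit $j$ does not increase it. By Lemma 3.2, the interrupted power is then at most the maximum of $F(v)+L_j(v)$ over layer $\tau-1$.

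For the second claim, choose $\xi$ attaining both $F(v)$ and $L_j(v)$, which involve disjoint periods. Every dispatch has potential at least $F(v)$ at $v$, and at least $F(v)-w_{j,\tau-1}$ once unit $j$ is omitted. Its interrupted power is at least $F(v)-w_{j,\tau-1}+L_j(v)>0$. $\square$

Part (i) allows the operator to depart from the chain rule for economic reasons. Starting from a safe state, any real-time economic dispatch that includes (4.2) and the bounds $[\ell_t,h_t]$ remains feasible in all later periods. These constraints exclude no safe state.

### 4.2 Moment model without sampling

For $\mu\in\Xi$, consider the ambiguity set

$$\mathcal P=\big\{P\text{ on }\Xi:\ \mathbb E_P[\xi]=\mu,\ \ \mathbb E_P[(\xi_t-\mu_t)^2]\le\sigma_t^2\ \ \forall t\big\}.$$

Dropping the variance bounds gives the mean-only set of [7]. Let

$$H(x)=\sup_{P\in\mathcal P}\mathbb E_P\Big[\max_{0\le j\le I}G_j^*(x,\xi)\Big].$$

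As in the marginal moment model of Bertsimas et al. [3], the dual problem separates over the coordinates of $\xi$. For multipliers $\alpha_t\in\mathbb R$ and $\beta_t\ge0$, put

$$\varphi_t(\varepsilon)=\max_{\underline\xi_t\le z\le\overline\xi_t}\big\{(\varepsilon-\alpha_t)z-\beta_t(z-\mu_t)^2\big\}.$$

This function is convex in $(\alpha_t,\beta_t)$ and available in closed form.

**Theorem 4.2** *For a deliverable schedule $x$ and a box $\Xi$, $H(x)$ is the value of the convex program*

$$\begin{aligned}
\inf_{\alpha_0,\alpha,\beta\ge0,\pi}\quad&\alpha_0+\sum_t(\alpha_t\mu_t+\beta_t\sigma_t^2)\\
\text{s.t.}\quad&\pi_j(\text{head})\ge\pi_j(\text{tail})+\varphi_t(\varepsilon)-\varepsilon\sum_{i\ne j}\theta_i,&&\text{for all arcs and all }j,\\
&\pi_j=0\text{ at the sources},\quad\pi_j\le\alpha_0\text{ at the sinks},&&\text{for all }j,
\end{aligned}\tag{4.3}$$

*which has $O(I^2T^2)$ variables and constraints. For the mean-only set, $\beta=0$ and (4.3) is a linear program.*

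**Proof:** The integrand is continuous by (4.1), and the probability measures on $\Xi$ form a weakly compact convex set. Sion's minimax theorem [14] therefore applies to the Lagrangian. It shows that $H(x)$ is the infimum of the stated objective subject to $\beta\ge0$ and

$$G_j^*(x,\xi)-\sum_t\big[\alpha_t\xi_t+\beta_t(\xi_t-\mu_t)^2\big]\le\alpha_0,\qquad\forall\xi\in\Xi,\ \forall j. \tag{4.4}$$

Substitute (4.1), and maximize over $\xi$ for each path. A source–sink path has exactly one arc per period. Thus (4.4) says that no such path is longer than $\alpha_0$ under the arc lengths $\varphi_t(\varepsilon)-\varepsilon\sum_{i\ne j}\theta_i$.

The constraints of (4.3) imply this by summation along the path. Conversely, if it holds, the longest distances from the sources provide a feasible $\pi_j$. When $\beta=0$, each $\varphi_t(\varepsilon)$ is the maximum of two affine functions of $\alpha_t$. $\square$

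The network depends on $x$, so we optimize the schedule by separation.

**Corollary 4.1** *Fix the commitment $\mathbf u$ and assume rational data. Let $\mathcal X$ be a polytope of schedules that satisfy (1.1) and have nonempty sets $Y_i$, given by explicit inequalities, possibly with auxiliary variables. A linear cost can be minimized over the $n-1$ secure schedules in $\mathcal X$ in polynomial time. For the mean-only set, a linear cost plus a positive multiple of $H(x)$ can also be minimized over $\mathcal X$ in polynomial time.*

**Proof:** The function $G_j^*$ is the value of a linear program whose right-hand side is affine in $(x,\xi)$. On $\mathcal X\times\Xi$ it is therefore the maximum of finitely many affine functions of polynomial encoding length, given by basic dual solutions.

Both problems are consequently linear programs. Their additional constraints are $G^*_j(x,\xi)\le0$, or (4.4) with $\beta=0$, at the vertices of $\Xi$. For $x\in\mathcal X$, a longest path computation finds a violated pair $(j,\xi)$ if one exists. A basic optimal dual solution for that pair then gives a violated inequality. Polynomial separation implies polynomial optimization for rational polyhedra of polynomial facet complexity [8]. $\square$

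The sampled mixture model of [7] is an explicit linear program for fixed $\mathbf u$, so its expected cost can serve as the linear cost here. When $\mathbf u$ is free, the same test can generate scenarios at the integer solutions of a branch-and-cut method.

## 5 Limits of the approach

### 5.1 Wider reserve bands

One excessive band is enough to make foresight valuable.

**Proposition 5.1** *Suppose that unit 1 has $w_{1t}>U_{1t}+D_{1t}$ for some $t$. Then there are a second unit satisfying (2.2) and a box $\Xi$ such that the pair can serve each $\xi\in\Xi$, but no non-anticipative policy serves all of $\Xi$.*

**Proof:** Let $C=\max_kw_{1k}$. Give unit 2 zero initial output, ramp limits $C$, the band $\{0\}$ in period $t$ and the band $[0,C]$ otherwise. Define $\Xi$ by $\xi_t\in[\ell_{1t},h_{1t}]$ and $\xi_k=h_{1k}$ for $k\ne t$.

With foresight, unit 1 follows a convex combination of its least and greatest trajectories, and unit 2 supplies the rest. Without foresight, $y_{1,t-1}$ is the same for all $\xi\in\Xi$. Then $y_{1t}$ is confined to an interval of length $U_{1t}+D_{1t}$ and cannot match every $\xi_t$. $\square$

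The computational threshold lies at the same point. For $s\in\{0,1\}^{T+1}$ and a compact set $Z\subset\mathbb R^T$, write

$$\langle s,z\rangle=\sum_{t=1}^T(s_t-s_{t+1})z_t=\sum_{t=1}^{T+1}s_t\Delta z_t,\qquad f_Z(s)=\max_{z\in Z}\langle s,z\rangle .$$

Here $\Delta z_t=z_t-z_{t-1}$ is computed with $z_0=z_{T+1}=0$. The next lemma is a form of the known cut description [13]. We include a short proof.

**Lemma 5.1** *Let the sets $Y_i$ be nonempty and defined by arbitrary bands and ramp limits. A compact set $\Xi$ lies in $\sum_iY_i$ if and only if $f_\Xi(s)\le\sum_if_{Y_i}(s)$ for all $s$.*

**Proof:** Necessity is clear. For sufficiency, let $\xi\notin\sum_iY_i$. Form a network with hub nodes $t$ and unit nodes $(i,t)$, $1\le t\le T+1$, and the following arcs:

- $(i,t)\to(i,t+1)$, with flow in $[\ell_{it},h_{it}]$;
- $t\to(i,t)$, with flow in $[-D_{it},U_{it}]$ for $2\le t\le T$ and unrestricted otherwise;
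- $t+1\to t$, with flow exactly $\xi_t$.

A feasible circulation would give a dispatch serving $\xi$, so none exists. By Hoffman's theorem [9], there is a node set whose entering lower bounds total more than its leaving upper bounds. Let $s$ indicate the hubs in this set.

For any dispatch, put the flows $y_{it}$, $\Delta y_{it}$ and $\xi_t$ on the three kinds of arcs. They respect the bounds, so the net outflow of the set is negative. Flow is conserved at the unit nodes, so this outflow equals $\langle s,\sum_iy_i-\xi\rangle$. Maximizing over dispatches gives $\sum_if_{Y_i}(s)<\langle s,\xi\rangle$. $\square$

**Theorem 5.1** *Fix a rational $\rho>1$. For schedules with $r^{up}_{it}+r^{dw}_{it}\le\rho(RU_i+RD_i)$, deciding $n-1$ security on a box is strongly coNP-complete. This holds even if all units are always on and $RU_i=RD_i=1$.*

**Proof:** Insecurity is certified by an index $j$ and a vertex of $\Xi$, and checked by linear programming. For hardness we use the NP-complete problem [6] of deciding whether a graph on $\{1,\dots,n\}$, $n\ge2$, has an independent set of size $k$, $1\le k\le n$.

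Let $T=2n-1$ and $\delta=\min\{1,2\rho-2\}$. Until Step 4, all initial outputs are zero and negative outputs are allowed. Put $d_v=|s_{2v-1}-s_{2v}|$. Call $s$ *paired* if $d_v=1$ for all $v$, and in that case write $z_v=s_{2v}$.

*Step 1: edge units.* For each edge $\{v,v'\}$ with $v<v'$, take a unit whose band is

- $[0,\delta]$ in the even periods from $2v$ to $2v'-2$;
- $[-1,1+\delta]$ in the odd periods between them;
- $\{0\}$ otherwise.

Its bands have length at most $2\rho$. Its set $Y$ contains zero, so $f_Y\ge0$. We claim that, for paired $s$,

$$f_Y(s)=v'-v-1+\delta z_vz_{v'}. \tag{5.1}$$

For $v<m<v'$, exactly one of $\Delta y_{2m-1}$ and $\Delta y_{2m}$ is counted in $\langle s,y\rangle$. That increment is at most $1$ and the other is at least $-1$. The counted one is thus at most $1+\min\{0,y_{2m}-y_{2m-2}\}$. With $a=y_{2v}$ and $b=y_{2v'-2}$, both in $[0,\delta]$, summation gives

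$$\langle s,y\rangle\le v'-v-1+z_va-(1-z_{v'})b+\min\{0,b-a\}\le v'-v-1+\delta z_vz_{v'}.$$

For equality, set all even-period outputs in the window to $\delta z_vz_{v'}$. In each odd period between them, move one unit up or down so that the counted increment is $1$.

Let $m_0$ be the sum of $v'-v-1$ over all edges, and put $M=m_0+n$.

*Step 2: locking units.* For $v<n$, let $c_t$ be $0$ for $t<2v$, $1$ for $t=2v$ and $2$ for $t>2v$. Take a unit with band $[c_t,c_t+1]$ in periods $2v-1,2v,2v+1$, and band $\{c_t\}$ otherwise.

Its set $Y$ is the translate by $c$ of the simplex $1\ge p_{2v-1}\ge p_{2v}\ge p_{2v+1}\ge0$, with all other coordinates zero. At the vertices of this simplex, $\langle s,p\rangle$ takes the values $s_{2v-1}-s_m$ for $2v-1\le m\le2v+2$. Hence this unit and its mirror image satisfy

$$f_Y(s)+f_{-Y}(s)=\kappa_v(s),$$

where $\kappa_v(s)=0$ if $s_{2v-1},\dots,s_{2v+2}$ are all equal, and $\kappa_v(s)=1$ otherwise. Include $2M$ copies of both units for each $v<n$.

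*Step 3: the box.* Let $\xi_t=0$ for even $t$, and let $\xi_{2v-1}\in[-\omega_v-\delta,\ \omega_v]$, where

$$\omega_1=M+m_0-\delta(k-1),\qquad\omega_n=M,\qquad\omega_v=2M\ \text{ otherwise}.$$

Write $V(s)=f_\Xi(s)-\sum_if_{Y_i}(s)$. If $s$ is constant, then $V(s)=0$.

Suppose that $s$ is neither constant nor paired. Every term $2\kappa_v-d_v-d_{v+1}$ is nonnegative. At least one is $1$ or more, because either $d_v\ne d_{v+1}$ for some $v$, or $d=0$ and some $\kappa_v=1$. Therefore

$$V(s)\le m_0+n-M\sum_{v<n}(2\kappa_v-d_v-d_{v+1})\le0 .$$

Suppose that $s$ is paired. Let $Z=\{v:z_v=1\}$, and let $E(Z)$ be the set of edges inside $Z$. By (5.1),

$$V(s)=\delta\big(|Z|-|E(Z)|-k+1\big).$$

The maximum of $|Z|-|E(Z)|$ is the independence number, since deleting one endpoint of each edge in $E(Z)$ leaves an independent set. Thus, if an independent set of size $k$ exists, then $V(s)\ge\delta$ for some $s$. Otherwise $\Xi\subseteq\sum_iY_i$ by Lemma 5.1.

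*Step 4: outages.* Add $3$ to all outputs, including the initial ones, and translate $\Xi$ accordingly. All outputs now lie in $[0,6]$, and $V$ is unchanged. Take $N=\lfloor6T/\delta\rfloor+1$ copies of every unit and replace $\Xi$ by $N\Xi$. Add six spare units with zero initial output and band $[0,1]$.

If there is no independent set of size $k$, the copies serve every trajectory, and the spare units can replace the output of any one lost copy. The loss of a spare unit is harmless. Hence the schedule is secure.

If such a set exists, some inequality of Lemma 5.1 is violated by at least $N\delta-6T>0$, even in the intact system.

Each band is realized by scheduling its midpoint with equal up and down reserves. All numbers are polynomially bounded, which completes the proof. $\square$

### 5.2 Deployment costs

The recourse function $g(x,\xi)$ of [7] minimizes the linear costs of deployed reserve, shed energy and spilled energy. Its constraints are (2.1), the power balance and an $n-1$ capacity condition. The next result shows that, unless P = NP, the exact evaluation in Section 4.2 cannot be extended to this function.

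**Theorem 5.2** *For the mean-only ambiguity set on a box, evaluating $\sup_P\mathbb E_P[g(x,\xi)]$ is strongly NP-hard, even for schedules satisfying (1.1).*

**Proof:** *Step 1.* For $1\le a\le b\le T$, let $J[a,b]$ be the segment joining zero to the indicator vector of the periods $a,\dots,b$. It is a set of the type in Lemma 5.1, with zero ramp limits inside the window, and $f_{J[a,b]}(s)=(s_a-s_{b+1})_+$.

Repeat Steps 1–3 of the previous proof with $\delta=1$, $m_0=0$ and two replacements.

- Replace each edge unit by $J[2v,2v'-2]$. Its function $f$ is nonnegative and equals $z_vz_{v'}$ for paired $s$.
- Replace each locking pair by the four segments $J[a,b]$ with $a\in\{2v-1,2v\}$ and $b\in\{2v,2v+1\}$, each translated to have midpoint zero. Their functions $f$ sum to $\frac12\sum_{a,b}|s_a-s_{b+1}|$. This is at least $\kappa_v(s)$, with equality for paired $s$.

Step 3 applies unchanged. Undoing the translations, it is coNP-hard to decide whether a box $\Xi_0$ lies in a given sum of segments $J[a,b]$.

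*Step 2.* For each segment, take a unit with zero initial output and ramp limits equal to one. Its scheduled energy is zero up to period $a$, rises by one per period until period $b$, and then stays constant. It has up reserve $1$ in periods $a,\dots,b$ and no other reserve, so (1.1) holds.

The feasible deployments are exactly those with $1\ge p_a\ge\dots\ge p_b\ge0$. Price them at $(a+b)/2$. Pairing $t$ with $a+b-t$ shows that

$$\sum_{t=a}^b\Big(\frac{a+b}2-t\Big)p_t\ge0, \tag{5.2}$$

with equality exactly when $p\in J[a,b]$.

Let $\Xi=\Xi_0+\sum_iq_i$, and price shedding and spillage at $T+1$. Add polynomially many idle units with up reserve $1$, also priced at $T+1$, so that the capacity condition is redundant.

Put $\zeta=\xi-\sum_iq_i$. By the power balance, the cost of any recourse minus $\sum_tt\zeta_t$ equals the sum of the expressions (5.2), plus positive multiples of shedding, spillage and the output of the idle units. Hence

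$$g(x,\xi)\ge\sum_tt\zeta_t,$$

with equality exactly when $\zeta$ lies in the sum of the segments.

Let $\mu$ be the center of $\Xi$. Every admissible distribution gives the affine function $\sum_tt\zeta_t$ the same known expectation. For any $\xi\in\Xi$, equal masses at $\xi$ and $2\mu-\xi$ form an admissible distribution. The worst-case expectation of $g$ therefore equals that known value if and only if $\Xi_0$ lies in the sum of the segments. $\square$

## 6 Conclusion

On a single bus, limiting scheduled reserves to one period of ramping removes the gap between two-stage and multistage feasibility. The thresholds generated by the schedule form a chain, and dispatching along it serves every net load that foresight could serve. For box uncertainty, the same chain gives exact safe sets, a polynomial $n-1$ test and a sampling-free moment model for interrupted power. Once the reserve limit is exceeded by any fixed factor, the equivalence fails and the test becomes intractable.

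The analysis has three limitations. Transmission constraints are absent. Foresight can still reduce deployment costs and energy imbalance. Finally, our necessary and sufficient conditions for unannounced outages differ by the width of the lost unit. Theorem 3.2 shows that a gap of this order to perfect foresight is unavoidable, and an exact test for the best non-anticipative response to such outages remains open.

## References

[1] D. Angeli, Z. Dong, and G. Strbac. On optimal coordinated dispatch for heterogeneous storage fleets with partial availability. arXiv:2203.08659, 2022.

[2] D. Bertsimas, E. Litvinov, X. A. Sun, J. Zhao, and T. Zheng. Adaptive robust optimization for the security constrained unit commitment problem. *IEEE Transactions on Power Systems*, 28(1):52–63, 2013.

[3] D. Bertsimas, K. Natarajan, and C.-P. Teo. Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds. *SIAM Journal on Optimization*, 15(1):185–209, 2004.

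[4] J. Cruise and S. Zachary. Optimal scheduling of energy storage resources. arXiv:1808.05901, 2018.

[5] M. P. Evans, S. Tindemans, and D. Angeli. Minimising unserved energy using heterogeneous storage units. arXiv:1807.09044, 2018.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] A. Gourtani, H. Xu, D. Pozo, and T.-D. Nguyen. Robust unit commitment with $n-1$ security criteria. *Mathematical Methods of Operations Research*, 83, 2016.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics*, 10:113–127, 1960.

[10] S. Li, A. Shetty, K. Poolla, and P. Varaiya. Optimal resource procurement and the price of causality. arXiv:1906.02907, 2019.

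[11] X. Li, Q. Zhai, and X. Guan. Multi-stage robust transmission constrained unit commitment: A decomposition framework with implicit decision rules. arXiv:1810.07447, 2018.

[12] Á. Lorca, X. A. Sun, E. Litvinov, and T. Zheng. Multistage adaptive robust optimization for the unit commitment problem. *Operations Research*, 64(1):32–51, 2016.

[13] K. Mukhi, G. Loho, and A. Abate. Exact characterization of aggregate flexibility via generalized polymatroids. arXiv:2503.23458, 2025.

[14] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

[15] S. Zachary, S. Tindemans, M. Evans, J. Cruise, and D. Angeli. Scheduling of energy storage. arXiv:2006.16979, 2020.

[16] Q. Zhang, A. Looney, C. Tian, X. A. Sun, and L. Xie. Duration-aware ramp adequacy screening. arXiv:2609.40013, 2026.

[17] S. Zhao, X. Lin, D. Aliprantis, H. N. Villegas, and M. Chen. Online multi-stage decisions for robust power-grid operations under high renewable uncertainty. In *Proceedings of IEEE INFOCOM*, 2016.
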